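# The Predictor–Corrector Trade-off for Variance Exploding Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor–corrector samplers for variance exploding (VE) diffusion models alternate Euler steps of the probability flow ODE (PFODE) with Langevin steps. Yang, Jiang and Li (2025) bound the numbers $K$ and $M$ of predictor and corrector steps that suffice for total variation error $\epsilon$ on bounded support data. We study the best possible trade-off between these numbers. Our lower bounds use exact scores, dimension $d\ge2$, and an early stopping noise that is polynomially small relative to the support.

Every data-independent schedule with stable stepsizes and sufficient friction needs $K(K+M)=\widetilde\Omega(d/\epsilon^2)$, whether its corrector is overdamped or underdamped. For fixed $d$, we attain this bound up to logarithms whenever $\epsilon^{-1/5}\le K\le\epsilon^{-1}$, without any isoperimetric assumption. The usual scheme, with geometric noise levels and equal overdamped steps, attains it only for $K\ge\epsilon^{-1/3}$. Between a polylogarithmic $K$ and that threshold, it needs $M=\widetilde\Theta(K^{-4}\epsilon^{-3})$. One additional, much larger Langevin step per level cancels the error term responsible.

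## 1 Introduction

A VE diffusion model adds Gaussian noise to a data distribution $q_0$ and generates samples by removing that noise. A predictor–corrector sampler (Song et al., 2021) uses two kinds of steps. The predictor moves to a lower noise level, and the corrector runs Langevin dynamics at the current level.

Yang, Jiang and Li (2025) analyze such a sampler under the bounded support assumption and count the two kinds of steps separately. Their output is $\epsilon$-close in total variation (TV) to a noised distribution, which is $\epsilon_{W_2}$-close to $q_0$ in $W_2$. They give two schedules. The second needs fewer predictor steps, but its corrector bound grows from $\epsilon^{-2}$ to $\epsilon^{-7}$, and they leave a better corrector analysis open. This suggests the following question:

*If only $K$ predictor steps are allowed, how many corrector steps are necessary and sufficient?*

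### 1.1 Our Contributions

Table 1 summarizes the results. The lower bounds assume $d\ge 2$ and that $\epsilon_{W_2}/R$ is polynomially small in $\epsilon/d$, where $R$ bounds the diameter of the support.

**A product law.** We prove $K(K+M)=\widetilde\Omega(d/\epsilon^2)$. The bound allows any noise levels, any allocation of corrector steps, and any stepsizes and frictions in the range of Definition 1. It covers both algorithms of Yang, Jiang and Li.

**The exact cost of the usual schedule.** Consider geometric noise levels with equal overdamped steps, which we call a regular schedule. For fixed $d$ and $K=\epsilon^{-\theta}$ with $0<\theta<1$, its corrector complexity is $\widetilde\Theta(K^{-1}\epsilon^{-2}+K^{-4}\epsilon^{-3})$. The upper bound depends only logarithmically on $R/\epsilon_{W_2}$.

**One large corrector step helps.** After each predictor step we insert one Langevin step whose size is $2^{-1/3}$ times the predictor stepsize. This replaces $K^{-4}$ by $K^{-6}$, so the product law is attained for all $\epsilon^{-1/5}\le K\le \epsilon^{-1}$.

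| Schedule | Predictor steps | Corrector steps | Reference |
|---|---|---|---|
| Uniform | $\epsilon^{-2}\epsilon_{W_2}^{-5}$ | $\epsilon^{-2}\epsilon_{W_2}^{-7}$ | Yang et al., Theorem 3 |
| Exponential decay | $\epsilon^{-2}\epsilon_{W_2}^{-2}$ | $\epsilon^{-7}\epsilon_{W_2}^{-6}$ | Yang et al., Theorem 4 |
| Best regular | $\epsilon^{-\theta}$, $0<\theta<1$ | $\widetilde\Theta(\epsilon^{-\max\{2-\theta,\,3-4\theta\}})$ | Corollary 1 |
| Best admissible | $\epsilon^{-\theta}$, $1/5\le\theta<1$ | $\widetilde\Theta(\epsilon^{-(2-\theta)})$ | Corollary 1 |

Table 1: Dependence on accuracy for fixed $d$ and $R$, up to logarithms. Our upper bounds are polynomial in $d$. We do not optimize that polynomial.

## 2 Related Work

**Upper bounds with Langevin correctors.** Lee et al. (2022) analyze predictor–corrector samplers under a log-Sobolev inequality. For the variance preserving process with Lipschitz scores, Chen et al. (2023) use $\widetilde O(1/\epsilon)$ PFODE steps, together with $\widetilde O(1/\epsilon^2)$ overdamped or $\widetilde O(1/\epsilon)$ underdamped steps. Gupta et al. (2024) improve the dimension dependence with a randomized predictor. These last two works depend polynomially on the Lipschitz constant, and hence on $R/\epsilon_{W_2}$ in our setting. Guo et al. (2024) analyze annealed Langevin Monte Carlo without isoperimetry and without a predictor. We know of no earlier matching bounds on the trade-off between $K$ and $M$.

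**Lower bounds and other samplers.** Jiao et al. (2025) show that DDPM, under their schedule, needs $\Omega(\sqrt d/\epsilon)$ steps for KL error $\epsilon^2$ on Gaussian data. Xun and Price (2026) show that polynomial-query samplers with approximate scores need $\widetilde\Omega(\sqrt d)$ noise levels. Neither result gives a product law in $\epsilon$. Rejection-based samplers achieve polylogarithmic dependence on $1/\epsilon$ (Chen et al., 2026a,b). Our lower bounds therefore concern the Euler–Langevin family and do not extend to all algorithms.

**Tools.** Our local expansions follow the weak error analysis of Talay and Tubaro (1990); see Hurault et al. (2026) for diffusion samplers. The reversible kernel in Appendix B is the square-root locally balanced kernel of Zanella (2020). The example in Appendix E is inspired by Brownian ratchets (Reimann, 2002), and its test function comes from periodic homogenization (Pavliotis and Stuart, 2008).

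## 3 Variance Exploding Diffusion Models

### 3.1 The Forward Process and the Predictor

**Assumption 1.** The support of $q_0$ contains $0$ and has diameter at most $R$.

We index the forward process by half its noise variance:
$$\sigma_t^2=2t,\qquad q_t=q_0*\mathcal N(0,2tI),\qquad \ell_t=\log q_t,\qquad \partial_tq_t=\Delta q_t .$$
The frozen-score predictor depends only on the noise variances, so this covers every VE parametrization. We stop at the level $\delta$ with $\sigma_\delta=\epsilon_{W_2}/\sqrt d\le R$. Then $W_2(q_\delta,q_0)\le\epsilon_{W_2}$.

Choose levels $T=t_0>\dots>t_K=\delta$ and put $a_k=t_{k-1}-t_k$. The sampler starts from $\mathcal N(0,2TI)$. Stage $k$ applies the predictor
$$\Phi_k(x)=x+a_k\nabla\ell_{t_{k-1}}(x)$$
and then takes some number of corrector steps at level $t_k$, possibly none. The total number of corrector steps is $M$.

### 3.2 The Langevin Corrector

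The underdamped corrector of Yang, Jiang and Li has friction $\rho$ and stepsize $h_{\rm corr}$. Put $\mu=\rho^{-2}$ and $g=h_{\rm corr}/\rho$, and let $y$ be the velocity divided by $\rho$. Each stage draws a fresh $y\sim\mathcal N(0,\mu I)$. Each step freezes $F=\nabla\ell_t(x)$ and solves
$$\mathrm dx=\mu^{-1}y\,\mathrm du,\qquad \mathrm dy=(F-\mu^{-1}y)\,\mathrm du+\sqrt2\,\mathrm d\mathsf B_u$$
for time $g$, where $\mathsf B$ is a Brownian motion. With $\mathsf e=e^{-g/\mu}$ and $\Gamma(u)=u-\mu(1-e^{-u/\mu})$, the update is
$$x'=x+(1-\mathsf e)y+\Gamma(g)F+\text{noise},\qquad y'=\mathsf ey+\mu(1-\mathsf e)F+\text{noise}.\tag{1}$$
We include $\mu=0$. This is the overdamped step $x'=x+gF+\sqrt{2g}\,\xi$ with $\xi\sim\mathcal N(0,I)$, whose kernel we denote by $P_g$.

A *schedule* fixes, independently of the data, the levels, the value of $\mu$ in each stage, and the size of every corrector step. It is *$\epsilon$-accurate* if, with exact scores, its output is within TV distance $\epsilon$ of $q_\delta$ for every $q_0$ satisfying Assumption 1.

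**Definition 1.** A schedule is *admissible* if $\sigma_T\ge R$, every corrector step at level $t$ has $g\le t/2$, and $\mu\le t/4$ at all levels with $\sigma_t^2\le R\sigma_\delta$.

The condition on $g$ is a constant fraction of the overdamped stability limit for point-mass data. The condition on $\mu$ says $\rho\ge\sqrt8/\sigma_t$. Both algorithms of Yang, Jiang and Li have $\rho=\Omega(R/\sigma_t^2)$ and small $h_{\rm corr}$, so they are admissible in the regime of Section 5.

**Definition 2.** Let $T=2^\Lambda\delta$, where $\Lambda$ is the least integer with $\sigma_T\ge10R/\epsilon$. Call $[2^i\delta,2^{i+1}\delta)$ an *octave*. The *regular* schedule $(n,m,\gamma)$, with $\gamma\le1/2$, has levels $t_k=2^{-k/n}T$. At each level in the $i$-th octave it takes $m\ge1$ overdamped steps of size $\gamma2^i\delta$. The *kicked* schedule also takes one overdamped step of size $2^{-1/3}a_k$ immediately after each $\Phi_k$.

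Both schedules have $K=\Lambda n$, and both are admissible for $n\ge2$.

**Notations.** The letters $c,C,C'$ denote positive absolute constants. We write $\Phi_\#p$ for a push-forward and $pP$ for the action of a kernel on a density.

## 4 Guarantee for the PFODE-Corrector Algorithm

**Theorem 1.** *Let $\epsilon\le1/2$ and $H=C_0d\log(dR/(\epsilon\sigma_\delta))$, with $C_0$ a large absolute constant. Let $n$ be an integer with $H^C\le n\le H^C/\epsilon$, and let $K=\Lambda n$.*

*(a) There is an $\epsilon$-accurate regular schedule with $K$ predictor steps and*
$$M\le H^{C'}\Big(\frac1{K\epsilon^2}+\frac1{K^4\epsilon^3}\Big).$$

*(b) There is an $\epsilon$-accurate regular or kicked schedule with $K$ predictor steps and*
$$M\le H^{C'}\Big(\frac1{K\epsilon^2}+\frac1{K^6\epsilon^3}\Big).$$

*The same guarantees hold with estimated scores $s_t$ that are $(\sigma_t^{-2}+R^2\sigma_t^{-4})$-Lipschitz and satisfy $\sigma_t\|s_t-\nabla\ell_t\|_{L^2(q_t)}\le(\epsilon\sigma_\delta/(dR))^{C'}$.*

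The exact score has this Lipschitz constant under Assumption 1. The theorem does not require the corrector to mix at any level.

## 5 Lower Bounds

### 5.1 All Admissible Schedules

**Theorem 2.** *Let $d\ge2$, $\epsilon\le c$ and $R/\sigma_\delta\ge(d/\epsilon)^C$. Every admissible $\epsilon$-accurate schedule satisfies*
$$K(K+M)\ge\frac{c\,d}{\epsilon^2\log^4(d/\epsilon)}.$$

In particular, no choice of admissible correctors brings the total number of steps below $\widetilde\Omega(\sqrt d/\epsilon)$.

### 5.2 Regular Schedules

**Theorem 3.** *Under the same conditions on $d,\epsilon,R,\sigma_\delta$, every $\epsilon$-accurate regular schedule with $n\ge\log^C(1/\epsilon)$ and $K\le\epsilon^{-1/3}$ satisfies*
$$M\ge\frac1{K^4\epsilon^3\log^{C'}(1/\epsilon)}.$$

Substituting into Theorems 1–3 gives the trade-off.

**Corollary 1.** *Fix $d\ge2$, $\theta\in(0,1)$ and a sufficiently large constant $b$. Let $R/\sigma_\delta=\epsilon^{-b}$ and $\epsilon\to0$. Among $\epsilon$-accurate schedules with $K=\Theta(\epsilon^{-\theta})$, the least $M$ is*

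- *$\widetilde\Theta(\epsilon^{-\max\{2-\theta,\,3-4\theta\}})$ for regular schedules;*
- *$\widetilde\Theta(\epsilon^{-(2-\theta)})$ for admissible schedules, provided $\theta\ge1/5$.*

Thus admissible underdamped correctors do not improve the exponent when $\theta\ge1/5$. For every $\theta<1/3$, Theorem 1(b) beats all regular schedules by a power of $\epsilon$.

### 5.3 Technical Challenge

**The leading errors are gradients.** To leading order, both kinds of step err by a positive multiple of $\nabla B_t$, where
$$B_t=\frac{\Delta\sqrt{q_t}}{\sqrt{q_t}}=\frac12\Delta\ell_t+\frac14|\nabla\ell_t|^2$$
is the Bohm potential, up to a constant factor. Langevin dynamics balances a gradient error by slightly tilting the density, even when it does not mix. With $h=1/n$ and corrector time $W=nm\gamma$ per octave, we obtain the error
$$\gamma+\frac hW+\frac{h^2}{\sqrt W}.$$
The last term comes from the next, non-gradient predictor error. A Langevin step makes the same non-gradient error with the opposite sign, which is why the kick cancels it.

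**Late correctors may erase early errors.** The lower bound must rule this out for arbitrary schedules. We use a density that oscillates quickly in one coordinate and slowly in another. The slow coordinate records the accumulated error of the fast one. This record is an explicit Taylor coefficient in the oscillation amplitude, and all its terms have one sign. A schedule-independent analyticity bound turns that coefficient into a TV lower bound.

## 6 Conclusion

For Euler predictors with admissible Langevin correctors, the optimal trade-off in fixed dimension is $K(K+M)=\widetilde\Theta(\epsilon^{-2})$ on $\epsilon^{-1/5}\le K\le\epsilon^{-1}$, under the early stopping condition of Corollary 1. We have not determined the optimum over all schedules for $K<\epsilon^{-1/5}$, the sharp dimension dependence, or the effect of lower friction and higher-order integrators.

# Appendix

## A Notation

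In Appendices B and E, $H$ exceeds a large constant, and $\lesssim$ and $O(\cdot)$ hide a factor $H^C$. We write $\mathcal O(b)$ for a function or field that is $O(b)$ uniformly in space, together with its spatial derivatives of each fixed order. At a given level, with $q=q_t$, put
$$\mathcal R(b)=\nabla\cdot(q\,\mathcal O(b)),\qquad \mathcal Lu=q^{-1}\nabla\cdot(q\nabla u),\qquad U=\nabla^2B\,\nabla\ell .$$
Note that $\mathcal R(b)=q\,\mathcal O(b)$. In Appendices C and D all constants are absolute. Integrals over a torus use normalized Lebesgue measure.

## B The Proof of Theorem 1

In B.1–B.3 we work on $\mathbb R^d$ or on a circle, and rescale one octave to $[1,2]$. We assume
$$\nabla\ell_t=\mathcal O(1)\ \text{ for } t\in[1/2,2],\qquad H\ge d+\log(1/\gamma),\tag{2}$$
and that all stepsizes, including $h=1/n$ and $\gamma$, are at most $H^{-C}$. The identity $\partial_t\ell=\Delta\ell+|\nabla\ell|^2$ then bounds time derivatives too.

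### B.1 The Error of One Step

For $u=\mathcal O(1)$ and $v=\mathcal O(b)$ with $b\le H^{-C}$, Taylor's formula gives
$$(I+v)_\#(qu)=qu-\nabla\cdot(quv)+\mathcal R(b^2),\qquad e^{g\Delta}(qu)=qu+g\Delta(qu)+\mathcal R(g^2).$$
Indeed, the integral remainders are divergences of push-forwards or heat evolutions of fields $q\,\mathcal O(\cdot)$. These keep that form because $\ell$ is $O(1)$-Lipschitz. Combining the two formulas,
$$(qu)P_g=q(u+g\mathcal Lu)+\mathcal R(g^2).\tag{3}$$

**Lemma 1.** *With the right sides evaluated at level $t$,*
$$(I+a\nabla\ell_{t+a})_\#q_{t+a}=q-\nabla\cdot\big(q[a^2\nabla B+\tfrac23a^3\nabla\partial_tB-\tfrac23a^3U]\big)+\mathcal R(a^4),\tag{4}$$
$$qP_g=q-\nabla\cdot\big(q[g^2\nabla B+g^3\nabla\mathcal O(1)+\tfrac43g^3U]\big)+\mathcal R(g^4).\tag{5}$$

*Proof.* The flow $\dot X_s=\nabla\ell_{t+a-s}(X_s)$ carries $q_{t+a}$ to $q_t$ in time $a$. Its acceleration is
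$$\ddot X=-\nabla(\Delta\ell+|\nabla\ell|^2)+\nabla^2\ell\,\nabla\ell=-2\nabla B.$$
The Euler point minus $X_a$ therefore equals $2\int_0^a(a-s)\nabla B_{t+a-s}(X_s)\,\mathrm ds$. Expanding at $s=a$ gives the bracket in (4), evaluated at $X_a$, plus $\mathcal O(a^4)$. This proves (4).

The kernel $P_g$ is an Euler step from $t$ to $t-g$ followed by $e^{g\Delta}$. Apply (4) at level $t-g$, and use $e^{g\Delta}q_{t-g}=q_t$ together with
$$(\Delta-\partial_t)(q\nabla B)=q\big(\nabla(\Delta B-\partial_tB)+2U\big).$$
The coefficient of $g^3U$ is $2-\frac23=\frac43$. ∎

Write $q_k=q_{t_k}$. For a regular schedule, let $A_k$ be the predictor kernel and $p=2$. For a kicked schedule, let $A_k$ be the predictor followed by the kick and $p=3$.

The kick satisfies $\frac43g^3=\frac23a_k^3$, so the terms in $U$ cancel. By (3), it changes the predictor error only by $q\,\mathcal L\,\mathcal O(h^3)+\mathcal R(h^4)$. Hence in both cases
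$$q_{k-1}A_k=q_k(1-\mathcal L\psi_k)+\mathcal R(h^{p+1}),\qquad \psi_k=c_pa_k^2B_{t_k}+\mathcal O(h^3),\tag{6}$$
where $c_2=1$ and $c_3=1+2^{-2/3}$. In particular $\psi_k=\mathcal O(h^2)$ and $\psi_k-\psi_{k-1}=\mathcal O(h^3)$.

### B.2 A Reversible Comparison Kernel

Fix a level. Let $P=P_\gamma$, and let $\phi$ be the density of $\mathcal N(0,2\gamma I)$. Define a symmetric probability density, its marginal, and a kernel by
$$J(x,y)\propto\sqrt{q(x)q(y)}\,\phi(y-x),\qquad \pi(x)=\int J(x,y)\,\mathrm dy,\qquad S=J/\pi .$$
On a circle the increment $z=y-x$ ranges over $\mathbb R$. Norms and inner products are those of $L^2(\pi)$.

Since $e^{\gamma\Delta}$ is positive semidefinite, $S$ is self-adjoint with spectrum in $[0,1]$. Put $D=I-S$ and
$$\|f\|_D^2=\langle f,Df\rangle=\tfrac12\iint J(x,y)\,|f(y)-f(x)|^2.$$
We have $\pi\propto\sqrt q\,e^{\gamma\Delta}\sqrt q$ and $Su=e^{\gamma\Delta}(\sqrt q\,u)/e^{\gamma\Delta}\sqrt q$. Expanding these, for $u=\mathcal O(1)$,
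$$\pi=q(1+\gamma\beta),\quad \beta=B-{\textstyle\int} qB+\mathcal O(\gamma),\quad \partial_t\beta=\mathcal O(1),\quad Du=-\gamma\mathcal Lu+O(\gamma^2).\tag{7}$$

**Lemma 2.**

1. $\|\nabla Sf\|\lesssim\gamma^{-1/2}\|f\|_D$.
2. *If $r=\mathcal R(b)/\pi$, then* $|\langle r,f\rangle|\lesssim b\gamma^{-1/2}\|f\|_D$.
3. $\pi P=\pi+\mathcal R(\gamma^3)$.
4. $|\langle1+u,(P-S)f\rangle|\lesssim(\gamma^{5/2}+\gamma^{3/2}\|u\|+\gamma\|u\|_D)\|f\|_D$.
5. *If $|f|\le1$, then* $\|f\|_D^2\le2\int\pi\operatorname{Var}_Pf+O(\gamma^3)$.

*Proof.* Each of $P$, $S$ and $P^2/S$ is at most $2\phi(z)e^{|z|/(H\sqrt\gamma)}$. So $\mathbb E_S|z|^2\lesssim\gamma$, and each has mass $O(\gamma^3)$ on the tail $|z|>H\sqrt\gamma$.

Part 1 follows from $\nabla Sf=\operatorname{Cov}_S(y,f(y))/(2\gamma)$ and Cauchy–Schwarz. For part 2, write $f=Sf+Df$. Integrate the first term by parts and use part 1. For the second, use $\|Df\|\le\|f\|_D$. Part 3 follows from (3), (5) and (7), because the terms $\pm\gamma^2q\mathcal LB$ cancel.

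For part 4, parts 2 and 3 handle the constant $1$. Put $\vartheta=P/S-1$. The explicit kernels give
$$\log(1+\vartheta(x,y))=-\tfrac14\nabla^2\ell(x)[z,z]+\tfrac\gamma2\Delta\ell(x)+O(|z|^3+\gamma^2).$$
Off the tail, $\vartheta=O(\gamma)$ and $\vartheta(x,y)-\vartheta(y,x)=O(\gamma^{3/2})$. Now
$$\langle u,(P-S)f\rangle=\iint J\,\vartheta(x,y)u(x)\,(f(y)-f(x)).$$
By Cauchy–Schwarz the tail contributes $O(\gamma^{3/2})\|u\|\|f\|_D$. Off the tail, the symmetry of $J$ lets us replace $\vartheta(x,y)u(x)$ by
$$\tfrac12[\vartheta(x,y)u(x)-\vartheta(y,x)u(y)]=O\big(\gamma|u(x)-u(y)|+\gamma^{3/2}|u(y)|\big).$$
Another application of Cauchy–Schwarz proves part 4.

Finally, $\|f\|_D^2\le\|f\|^2-\|Sf\|^2=\int\pi\operatorname{Var}_Sf$. Since $S\le2P$ off the tail, part 5 follows. ∎

Let $\varphi(\lambda)=m\lambda^m/(1+\lambda+\dots+\lambda^{m-1})$. The next lemma is a standard resolvent argument.

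**Lemma 3.** *Suppose two kernels of the above form satisfy $|J'/J-1|\le\eta\le1/2$. Then $\|\varphi(S')-\varphi(S)\|\le C\eta$, uniformly in $m$.*

*Proof.* Let $\mathcal C$ be the boundary of
$$\{|\xi|\le1/(10m)\}\cup\{|\xi|\le5/4,\ |\arg\xi|\le\pi/6\}.$$
In the sector, $|1-\xi|\le e^{-|\xi|/5}$. Thus $\varphi(1-\xi)=m\xi(1-\xi)^m/(1-(1-\xi)^m)$ is holomorphic inside $\mathcal C$, and
$$\oint_{\mathcal C}|\varphi(1-\xi)|\,|\mathrm d\xi|/|\xi|\le C.$$

On $\mathcal C$ we have $\operatorname{dist}(\xi,[0,1])\ge|\xi|/5$. Hence $v=(\xi-D')^{-1}f$ satisfies $\|v\|\le C\|f\|/|\xi|$ and $\|v\|_D\le C\|f\|/|\xi|^{1/2}$. The analogous bounds hold for $w=(\xi-D)^{-1}f_1$. With bilinear pairings,
$$\langle v-(\xi-D)^{-1}f,f_1\rangle=\xi\langle v,w\rangle-\langle v,Dw\rangle-\langle f,w\rangle .$$
The right side vanishes if $\pi,D$ are replaced by $\pi',D'$. Its modulus is therefore at most
$$\eta\big(|\xi|\|v\|\|w\|+\|v\|_D\|w\|_D+\|f\|\|w\|\big)\le C\eta\|f\|\|f_1\|/|\xi|.$$
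Cauchy's integral formula finishes the proof. ∎

### B.3 One Octave

Put $\tau=m\gamma$, $W=n\tau$ and $\mathcal E=\gamma+h/W+h^p/\sqrt W$.

**Proposition 1.** *Assume $W\gamma^2\le1$, and also $\tau\ge n$ in the kicked case. Start from the exact distribution at the top of the octave.*

*(a) The TV error at the end of each stage is $O(\mathcal E)$. So is its average over the $m$ states from which that stage takes steps of size $\gamma$.*

*(b) Every iterate has density at most $\exp(O(h+\gamma+W\gamma^2))$ times its target density.*

*Proof.* By (6) and (7),
$$\pi_{k-1}A_k/\pi_k=1+\gamma^{-1}D_k\psi_k+r_k+O(\gamma h),\qquad r_k=\mathcal R(h^{p+1})/\pi_k .\tag{8}$$
This ratio is $1+O(h^2+\gamma h)$. Together with Lemma 2(3), this proves (b). For (a), we may replace $q$ by $\pi$ in both the start and the target, at cost $O(\gamma)$.

**Step 1: the reversible chain.** First use $S_k$ in place of $P$. Write the density after stage $k$ as $\pi_k(1+u_k)$, and let $\mathsf T_ku=(\pi_{k-1}u)A_k/\pi_k$. Jensen's inequality and (8) give $\|\mathsf T_k\|\le1+O(h^2+\gamma h)$. Products of these norms over the octave are therefore at most $2$. We have
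$$u_k=S_k^m\big(\mathsf T_ku_{k-1}+\gamma^{-1}D_k\psi_k+r_k+O(\gamma h)\big).$$
Set $w_0=0$ and $w_k=\tau^{-1}\varphi(S_k)\psi_k$. Then $w_k=S_k^m(w_k+\gamma^{-1}D_k\psi_k)$, so
$$u_k-w_k=S_k^m\big(\mathsf T_k(u_{k-1}-w_{k-1})+(\mathsf T_kw_{k-1}-w_k)+r_k+O(\gamma h)\big).\tag{9}$$

On $[0,1]$ we have $0\le\varphi(\lambda)/\lambda\le1$ and $(1-\lambda)(\varphi(\lambda)/\lambda)^2\le C/m$. Also $\|\psi_k\|_D\lesssim\sqrt\gamma\,h^2$. Lemma 2(1) gives
$$\|w_k\|\lesssim h^2/\tau,\qquad \|\nabla w_k\|\lesssim h^2\tau^{-1}(1+\tau)^{-1/2}.$$

Let $X\sim\pi_{k-1}$ and $X'\sim A_k(X,\cdot)$. Then $\mathsf T_kw=(1+O(h))\,\mathbb E[w(X)\mid X']$. Integrate $\nabla w$ along the segment from $X$ to $X'$, and change variables conditionally on the noise. This gives
$$\|\mathsf T_kw-w\|\lesssim h\|w\|+b\|\nabla w\|,$$
with $b=h$ in the regular case and $b=\sqrt h$ in the kicked case. In the latter case $\tau\ge1/h$, so in both cases $\|\mathsf T_kw_{k-1}-w_{k-1}\|\lesssim h^3/\tau$.

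Since $J_k/J_{k-1}=1+O(h)$, Lemma 3 and (6) give $\|w_k-w_{k-1}\|\lesssim h^3/\tau$ for $k\ge2$. The terms $\mathsf T_kw_{k-1}-w_k$ in (9) thus contribute $O(h^2/\tau)=O(h/W)$ in total.

For the terms $r_k$, test against a function of unit norm at the end of the stage in question. Propagate it backward by $f_k=S_k^m\bar f_k$ and $\bar f_{k-1}=\mathsf T_k^*f_k$. The spectral theorem gives $2m\|f_k\|_D^2\le\|\bar f_k\|^2-\|f_k\|^2$, so $\sum_k\|f_k\|_D^2\le C/m$. By Lemma 2(2),
$$\sum_k|\langle r_k,f_k\rangle|\lesssim h^{p+1}\sqrt{n/\tau}=h^p/\sqrt W.$$
Hence $\|u_k\|\lesssim\mathcal E$.

For intermediate states, use $\|DS^i\|\le1/i$ and $\|S^if\|_D\le\|f\|/\sqrt i$. After $i$ small steps of stage $k$, the relative error satisfies
$$\|u_{k,i}\|\lesssim\mathcal E+\frac{h^2}{1+i\gamma}+\frac{h^{p+1}}{\sqrt{1+i\gamma}}.\tag{10}$$
Its average over $0\le i<m$ is $O(\mathcal E)$. Moreover,
$$\gamma\sum_{k,i}\|u_{k,i}\|^2\lesssim W\mathcal E^2+1,\qquad \sum_{k,i}\|u_{k,i}\|_D^2\lesssim1.\tag{11}$$
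The first bound follows from (10). The second follows by telescoping $\|1+u\|^2$, which each application of $S$ decreases by at least $\|u\|_D^2$.

**Step 2: the actual chain.** Take $|f|\le1$ at any step, and let $f_j$ be its backward evolution under the actual chain. Put $I_j=\int\pi f_j^2$, with $\pi$ at the current level.

At a small step, Lemma 2(3) gives
$$\int\pi\operatorname{Var}_Pf_{j+1}\le I_{j+1}-I_j+O(\gamma^3).$$
At a step $A_k$, (8) gives $I_j\le I_{j+1}+O(h^2+\gamma h)$. By Lemma 2(5), the sum of $\|f_{j+1}\|_D^2$ over small steps is $O(1+W\gamma^2)=O(1)$.

The expectations of $f$ under the two chains differ by $\sum_j\langle1+u_j,(P-S)f_{j+1}\rangle$, where $u_j$ is the relative error of the reversible chain before step $j$. By Lemma 2(4), Cauchy–Schwarz and (11), this is
$$O\big(\gamma^2\sqrt W+\gamma\sqrt W\,\mathcal E+\gamma\big)=O(\mathcal E).\qquad∎$$

### B.4 General Bounded Support Data

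Scale so that $\sigma_\delta=1$. In this subsection, "poly" means a fixed power of $HdR/\epsilon$. To obtain (2), we add a small heavy-tailed component, for the analysis only:
$$\tilde q_0=(1-\zeta)q_0+\zeta\varpi,\qquad \varpi(x)\propto e^{-|x|/\sigma_T},\qquad \zeta=1/\mathrm{poly}.$$

For $t\le2T$, the density $\varpi_t=e^{t\Delta}\varpi$ is within a factor $e^{Cd}$ of $\varpi$. For $\delta/2\le t\le T$, we have $q_{2t}(x)\le e^2t^{-d/2}e^{-|x|/\sigma_T}$. So for every $x$, the posterior of the clean point $Y$ under $\tilde q_0$ satisfies
$$\mathbb E\big[e^{|Y-x|^2/(8t)}\mid x\big]=2^{d/2}\tilde q_{2t}(x)/\tilde q_t(x)\le e^{CH^2}.$$
Consequently $\mathbb E[|Y-x|^j\mid x]\le C_j(tH^2)^{j/2}$. The derivatives of $\tilde\ell_t=\log\tilde q_t$ are the posterior cumulants of $(Y-x)/(2t)$, with $-I/(2t)$ added at order two. Hence (2) holds for $\tilde q$ on each rescaled octave.

Let $\eta=\epsilon H^{-C}$, so that $h\ge\eta$. Choose
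$$\gamma=\eta,\qquad m=\big\lceil\max\{h^2/\eta^2,\ h^{2p+1}/\eta^3\}\big\rceil .$$
For part (a), take $p=2$. For part (b), take $p=3$ if $h\ge\eta^{1/3}$, which ensures $\tau\ge n$. Otherwise take $p=2$, in which case the first term of the maximum dominates.

Then $\mathcal E\le3\eta$ and $W\gamma^2\le2h$, and $M\le\Lambda n(m+1)$ obeys the stated bounds. Consider the chain with scores $\nabla\tilde\ell$, started at $\tilde q_T$. By Proposition 1 and the data processing inequality, it ends within $O(\Lambda\eta)\le\epsilon/4$ of $\tilde q_\delta$. All its marginals are at most $2\tilde q_t$.

It remains to replace $\nabla\tilde\ell$ by $s$, which may be the exact score of $q$. We have
$$\nabla\ell_t-\nabla\tilde\ell_t=(\zeta\varpi_t/\tilde q_t)(\nabla\ell_t-\nabla\log\varpi_t).$$
Each of $s_t$, $\nabla\ell_t$ and $\nabla\log\varpi_t$ is bounded by $\mathrm{poly}\cdot(1+|x|)$. Writing $\epsilon_{\rm score}$ for the assumed score accuracy, we obtain
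$$\|s_t-\nabla\tilde\ell_t\|_{L^2(\tilde q_t)}^2\le\mathrm{poly}\cdot(\epsilon_{\rm score}^2+\zeta).$$

Merge each predictor step with the Langevin step after it. The two chains then have Gaussian transitions with equal covariances, which are at least $I/\mathrm{poly}$. Because $s_t$ is Lipschitz, their means differ by at most poly times the score errors at the points visited by the $\tilde\ell$-chain.

The chain rule and the bound $2\tilde q_t$ show that the KL divergence between the chains is at most $\mathrm{poly}\cdot(\epsilon_{\rm score}^2+\zeta)\le\epsilon^2/8$. Finally, $\mathrm{TV}(\tilde q_t,q_t)\le\zeta$ and $\mathrm{TV}(q_T,\mathcal N(0,2TI))\le R/(2\sigma_T)\le\epsilon/20$. Pinsker's inequality completes the proof of Theorem 1. ∎

## C Reduction to Periodic Data

From now on $\sigma_\delta=1$, so $\delta=1/2$, and we work in the plane. Let $\nu\in[\epsilon^{-5},2\epsilon^{-5}]$ be a multiple of $4$. Put $L=\nu^4$ and $Q=[-L,L]^2$. A *pattern* is a periodic function
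$$v(x)=\sum_{i=1}^3\alpha_i\cos(\omega_i\cdot x),\qquad |\alpha_i|\le\tfrac1{100},\quad \omega_{i,1}\ge1,\quad |\omega_i|\le3 .$$

The *low phase* of a schedule begins just after the predictor first reaches a level with $\sigma_t\le\nu^2$. The *periodic chain* $Z$ starts uniformly on the torus at that moment. It runs the low phase with the scores of $q_t^{\rm per}=1+e^{t\Delta}v$.

**Lemma 4.** *Let $\epsilon\le c$ and $R\ge3L$. Suppose an admissible schedule has at most $\epsilon^{-4}$ steps and has TV error at most $\epsilon$ for all data with support $Q$. Then, for every pattern and every periodic $1$-Lipschitz $f$ with $|f|\le1$,*
$$\Big|\mathbb Ef(Z_{\rm end})-\int fq_\delta^{\rm per}\Big|\le C\epsilon .$$

*Proof.* Let $\chi$ be the indicator of $[-L+2\nu^2,L-2\nu^2]$, convolved $\nu$ times with the uniform law on $[-\nu,\nu]$. It equals $1$ for $|z|\le L-3\nu^2$ and vanishes for $|z|\ge L-\nu^2$. It satisfies $|\chi^{(j)}|\le\nu^{-j}$ for $j\le\nu$.

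For a shift $\theta$, define
$$G_\theta(z)=\chi(z_1)\sum_i\alpha_i\omega_{i,1}^{-\nu}\cos(\omega_i\cdot(z+\theta)),\qquad q_0^\theta=(2L)^{-2}(1+\partial_1^\nu G_\theta)\mathbf 1_Q .$$
Leibniz's rule gives $|\partial_1^\nu G_\theta|\le3e/100$, and this derivative has integral zero. So $q_0^\theta$ is a probability density. Where $\chi=1$, it equals $(2L)^{-2}(1+v(z+\theta))$ on $Q$.

We couple chains through their noise. By (1), one step increases the discrepancy $|x-\bar x|+|y-\bar y|$ by at most $t|F-\bar F|$. Let $N\le\epsilon\nu$ be the number of steps.

**Before the low phase.** Here $\sigma>\nu^2$. Put $E_x(z)=e^{-|x-z|^2/(2\sigma^2)}$. For complex $w$ with $|w|=\nu^2$,
$$|E_x(z+we_1)|\le e\max_\pm E_x(z\pm\nu^2e_1).$$
For $z\in Q$ with $\chi(z_1)\ne0$, both shifted points lie in $Q$. Integrating by parts $\nu$ times and using Cauchy's estimate,
$$\Big|\int_QE_x\,\partial_1^\nu G_\theta\Big|\le C\nu!\,\nu^{-2\nu}\int_QE_x .$$
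The same holds with an extra factor $z_1$ or $z_2$ in the left integrand and a factor $L$ on the right.

By Tweedie's formula, the score of $q_t^\theta$ is therefore uniformly within $CL\nu^{-\nu}/\sigma^2$ of the score for uniform data on $Q$. The latter score is $\sigma^{-2}$-Lipschitz, by log-concavity. So the chain enters the low phase within $C^NL\nu^{-\nu}$ of a point $\bar X$ that does not depend on $\theta$.

**The boundary is rarely visited.** Let the *depth* of a point be its distance to $Q^c$, and let $\Pi$ be the projection onto $Q$. The posterior under $q_0^\theta$ is within a factor $2$ of a product of truncated Gaussians with mode $\Pi x$. Hence
$$\big|\nabla\log q_t^\theta(x)-(\Pi x-x)/\sigma^2\big|\le C/\sigma.$$

Consider the face $x_1=L$; the others are symmetric. Put $z=x_1-L$ and $w=z+2y_1$. The force satisfies $F_1\ge-z_+/\sigma^2-C/\sigma$. Apart from noise, (1) reads
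$$z'=\tfrac{1+\mathsf e}2z+\tfrac{1-\mathsf e}2w+\Gamma(g)F_1,\qquad w'=\tfrac{1-\mathsf e}2z+\tfrac{1+\mathsf e}2w+(g+\mu(1-\mathsf e))F_1 .$$
Admissibility gives $\Gamma(g)\le\sigma^2/2$ and
$$g+\mu(1-\mathsf e)\le(1-\mathsf e)(g+2\mu)\le(1-\mathsf e)\sigma^2/2.$$
After we substitute the bound on $F_1$, the coefficients of $z$ and $w$ in each line are nonnegative and sum to at most $1$. So $\min\{z,w,0\}$ decreases by at most $C(\sigma+|\text{noise}|)$. The same is true of predictor steps and velocity refreshments.

Let $\Sigma$ be the sum of $\sigma+|\text{noise}|$ over the low phase, including refreshments. Then $\mathbb E\Sigma\le CN\nu^2\le C\epsilon\nu^3$. At the first time in the low phase that the depth is below $\nu^3$, all earlier forces in that phase were at most $C/\sigma$, so $|y|\le C\Sigma$. On this event the final depth is at most $\nu^3+C\Sigma$.

Under $q_\delta^\theta$, depth at most $C\nu^3$ has probability at most $C/\nu$. Accuracy and Markov's inequality now show that, with probability $1-C\epsilon$, the depth is at least $\nu^3$ throughout the low phase.

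**The low phase.** At depth at least $\nu^3$, the functions $(2L)^2q_t^\theta(x)$ and $q_t^{\rm per}(x+\theta)$ differ by at most $Ce^{-\nu}$, as do their gradients. The periodic score is $Ce^{-t}$-Lipschitz. Outside an event of probability $C\epsilon$, the output plus $\theta$ is thus within $C^Ne^{-\nu}\le\epsilon$ of the periodic chain started at $\bar X+\theta$.

Take $\theta$ uniform on the torus, so that this starting point is uniform. Apply accuracy to $f(\cdot+\theta)$ and average over $\theta$. ∎

## D The Proof of Theorem 2

For $0<\kappa\le1$, consider
$$q_t^{\rm per}(x)=1+\alpha e^{-t}\cos x_1+\beta e^{-(1+\kappa^2)t}\cos x_1\cos\kappa x_2 .$$
Index the steps of the periodic chain by $j=0,\dots,N-1$. Let $t(j)$ be the level of the score used at step $j$, and put $t(N)=\delta$. Taking $\beta=\alpha$, define the errors
$$E_1(\alpha)=\mathbb E\cos Z_{N,1}-\alpha e^{-\delta}/2,\qquad E_2(\alpha)=\mathbb E\cos\kappa Z_{N,2}.$$

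### D.1 Uniform Analyticity

**Lemma 5.** *There are absolute constants $\alpha_0,C$ such that $E_1$ and $E_2$ extend holomorphically to $|\alpha|<\alpha_0$ with modulus at most $C$, for every admissible schedule and every $\kappa$.*

*Proof.* Put $\kappa_1=1$ and $\kappa_2=\kappa$. For $f=\sum_{k\in\mathbb Z^2}\hat f_k\exp(i\sum_j\kappa_jk_jx_j)$, define the algebra norm $\|f\|_r=\sum_k|\hat f_k|e^{r|k|_1}$. For small complex $\alpha$, a Neumann series gives
$$\|\partial_j\ell_t\|_{1+t/8}\le\tfrac12\kappa_je^{-t/2}.\tag{12}$$

We propagate the test function backward, starting with $r=1$. A predictor step from level $t$ multiplies mode $k$ by $\exp(ia\sum_j\kappa_jk_j\partial_j\ell_t)$. Hence $\|f\circ\Phi\|_{r-ae^{-t/2}/2}\le\|f\|_r$. The total loss of radius is at most $\int_0^\infty\frac12e^{-t/2}\,\mathrm dt=1$. It remains to show that a corrector stage does not increase $\|f\|_r$ for $0\le r\le1$.

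Use the modes $\exp(i\sum_j\kappa_j(k_jx_j+\zeta_jy_j))$ with $\zeta\in\mathbb R^2$. One backward step evolves $\zeta$ by $\mu\dot\zeta=k-\zeta$ for time $g$. It then multiplies by
$$\exp\sum_j\int_0^g\big(i\kappa_j\zeta_j(u)\,\partial_j\ell_t(x)-\kappa_j^2\zeta_j(u)^2\big)\,\mathrm du.\tag{13}$$
Give each mode the weight $\exp(r|k|_1+\mu\sum_j\kappa_j^2\Psi(k_j,\zeta_j))$. Here, with $\bar\zeta=\min\{|\zeta|,\frac12\}$,
$$\Psi(k,\zeta)=\begin{cases}-\bar\zeta^2/2,&k\zeta>0,\\ \bar\zeta/2,&k\zeta\le0.\end{cases}$$
Along the flow, $\Psi$ is constant where $|\zeta|\ge\frac12$. Elsewhere $\mu\dot\Psi\le-|\zeta|/2$ almost everywhere, because $k$ is an integer. In both cases
$$\mu\dot\Psi+|\zeta|/2-\zeta^2\le0.\tag{14}$$

Since $|\Psi|\le1/4$ and $\mu\le t/4$, shifting $k$ by $k'$ multiplies the weight by at most $e^{(1+t/8)|k'|_1}$. By (12), multiplication by (13) therefore costs at most $\exp\sum_j\kappa_j^2\int(|\zeta_j|/2-\zeta_j^2)\,\mathrm du$. By (14), the whole step does not increase the weighted sum of absolute coefficients.

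At the end of a stage $\zeta=0$, so $\Psi=0$. At its start, averaging over $y$ multiplies a mode by $\exp(-\mu\sum_j\kappa_j^2\zeta_j^2/2)$, and $-\zeta^2/2\le\Psi$. The stage is thus a contraction. For $\mu=0$, take $\zeta=k$ and use $|k_j|/2\le k_j^2$.

These estimates bound all partial sums of the resulting absolutely convergent series, uniformly in $\alpha$. Its terms are holomorphic, so its sum is holomorphic by Vitali's theorem. ∎

Under the hypotheses of Lemma 4, $|E_i|\le C\epsilon$ on a fixed real interval around $0$. By Lemma 5, a Taylor polynomial of degree $C\log(1/\epsilon)$ approximates $E_i$ within $\epsilon$ on a smaller interval. Bernstein's polynomial inequality then gives
$$|E_1'(0)|+|E_2''(0)|\le\epsilon':=C\epsilon\log^2(1/\epsilon).\tag{15}$$

### D.2 The Two Taylor Coefficients

Solving the linear part of the updates gives
$$Z_l=Z_0+G_l+\sum_{j<l}b_{lj}\nabla\ell_{t(j)}(Z_j).$$
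Here $G$ is a centered Gaussian process with independent coordinates, independent of $Z_0$. Write $2V_{lj}$ for the variance of one coordinate of $G_l-G_j$.

For a predictor step, $b_{lj}$ is its stepsize. Suppose a corrector step occupies $[u_j,u_{j+1}]$ in a stage of duration $\tau$. Then
$$b_{lj}=\Gamma(u-u_j)-\Gamma(u-u_{j+1})\ge0,$$
where $u=u_l$ within that stage and $u=\tau$ afterward. Within a stage $V_{lj}=\Gamma(u_l-u_j)$, and variances add across stages. Put $b_j=b_{Nj}$ and
$$\Delta_l=e^{-t(l)}-\sum_{j<l}b_{lj}e^{-t(j)-V_{lj}}.$$

At $\beta=0$, the coordinates of $Z$ are independent and the second moves freely. Differentiating at $\alpha=0$ gives
$$\mathbb E\cos Z_{l,1}=\tfrac\alpha2(e^{-t(l)}-\Delta_l)+o(\alpha).$$
Differentiating at $\beta=0$ gives
$$\partial_\beta\mathbb E\cos\kappa Z_{N,2}=\frac{\kappa^2}2\sum_jb_je^{-(1+\kappa^2)t(j)-\kappa^2V_{Nj}}\;\mathbb E\frac{\cos Z_{j,1}}{1+\alpha e^{-t(j)}\cos Z_{j,1}} .$$
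The last expectation is $-\alpha\Delta_j/2+o(\alpha)$. Translating $x_2$ by $\pi/\kappa$ shows that $\mathbb E\cos Z_{N,1}$ is even in $\beta$ and $\mathbb E\cos\kappa Z_{N,2}$ is odd in $\beta$. Therefore
$$E_1'(0)=-\frac{\Delta_N}2,\qquad E_2''(0)=-\frac{\kappa^2}2\sum_jb_je^{-(1+\kappa^2)t(j)-\kappa^2V_{Nj}}\Delta_j .\tag{16}$$

All $\Delta_l$ are nonnegative. Initially $\Delta_0=e^{-t(0)}$. A predictor step increases $\Delta$ by
$$e^{-t_k}\big(1-(1+a_k)e^{-a_k}\big)\ge c\,e^{-t_k}\min\{a_k,1\}^2.\tag{17}$$
In a corrector stage at level $t$, entered with value $\Delta_{\rm in}$,
$$\Delta_l=\Delta_{\rm in}e^{-\Gamma(u_l)}+e^{-t}\sum_{j<l}(e^{b_{lj}}-1-b_{lj})e^{-\Gamma(u_l-u_j)},\tag{18}$$
where the sum runs over that stage. This follows from the telescoping identity $\sum_{j<l}(e^{b_{lj}}-1)e^{-\Gamma(u_l-u_j)}=1-e^{-\Gamma(u_l)}$.

### D.3 The Product Law

**Lemma 6.** *Every corrector stage at a level $t<1$ satisfies*
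$$\Delta_{\rm out}+\sum_lb_l\Delta_l\ge\Delta_{\rm in}+c\sum_jb_j^2,$$
*where $\Delta_{\rm out}$ is the value at its end and both sums run over its steps.*

*Proof.* Insert (18) on the left. Since $\Gamma$ is convex and $\Gamma(0)=0$,
$$\sum_{j<l}b_j=\Gamma(\tau)-\Gamma(\tau-u_l)\ge\Gamma(u_l).$$
The coefficient of $\Delta_{\rm in}$ is thus at least $e^{-\Gamma(\tau)}+\int_0^{\Gamma(\tau)}e^{-s}\,\mathrm ds=1$.

Now fix a step $j$. If $\tau-u_j\le3$, its term in $\Delta_{\rm out}$ is at least $cb_j^2$.

Otherwise consider the steps $l$ with $u_l\in[u_j+1,u_j+2]$. All steps have length at most $1/2$, so these have total length at least $1/2$. Since $\mu\le1/4$, we have $\frac12\le\Gamma'\le1$ on $[\frac12,\infty)$. Hence $b_l\ge g_l/2$ and $b_{lj}\ge g_j/2\ge b_j/2$. So step $j$ contributes at least $cb_j^2$ to $\sum_lb_l\Delta_l$. ∎

Restrict attention to the stages with $t_k<1$, and let $V=\sum b_j$ over their corrector steps. Choose $\kappa^2=1/(1+V)$. For those steps $V_{Nj}\le V$, so their exponential factors in (16) are bounded below. All other terms of (16) have the same sign.

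Sum Lemma 6 and (17) over these stages, and apply (15) and (16). We obtain
$$\sum_{t_k<1}\min\{a_k,1\}^2+\sum_jb_j^2\le C\epsilon'(1+V),\tag{19}$$
where the second sum is over their corrector steps. If the low phase itself begins below level $1$, then $\Delta_0$ supplies the term of its first predictor step.

The $a_k$ in (19) sum to at least $1/2$. If $V\le1$, Cauchy–Schwarz gives $K\ge c/\epsilon'$. If $V>1$, it gives $1/K+V^2/M\le C\epsilon'V$, and the AM–GM inequality yields $KM\ge c/\epsilon'^2$. Schedules with more than $\epsilon^{-4}$ steps satisfy the theorem trivially. This proves the planar case.

For general $d$, take $r=\lfloor d/2\rfloor$ independent copies of planar data, and set any remaining coordinate to zero. The sampler acts independently on the copies. We use the tensorization bound (Kontorovich, 2025)
$$\mathrm{TV}(p^{\otimes r},q^{\otimes r})\ge c\min\{1,\sqrt r\,\mathrm{TV}(p,q)\}.$$
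It shows that the planar error is at most $C\epsilon/\sqrt d$. Apply the planar result with this accuracy. The hypothesis on $R/\sigma_\delta$ ensures that the product of the required squares has diameter at most $R$. ∎

## E The Proof of Theorem 3

Setting the other coordinates to zero reduces the problem to the plane. Let $H=C\log(1/\epsilon)$, $h=1/n\ge\epsilon^{1/3}$ and $W=nm\gamma$. We may assume $M\le\epsilon^{-3}$.

For a regular schedule, (19) reads $h+W\gamma\lesssim\epsilon(1+W)$. Therefore
$$W\gtrsim h/\epsilon\ge h^{-2},\qquad \epsilon^3\le\gamma\lesssim\epsilon .\tag{20}$$
Since $M\ge W/\gamma$ and $K\ge n$, it suffices to prove $W\gtrsim h^4/\epsilon^2$. So assume $W\le h^4/\epsilon^2$. Then $\gamma\sqrt W\lesssim h^2$ and $\mathcal E\lesssim h^2/\sqrt W$.

**The example.** Let $1/\kappa=\lceil H^{C_1}\sqrt W\rceil$, with $C_1$ chosen below. Let $\alpha$ be a small absolute constant. On the circle of length $2\pi/\kappa$, take $q_t(x)=Q_t(x,\kappa x)$, where
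$$Q_t(x,y)=1+\alpha e^{-t}\cos x+\alpha e^{-(2+\kappa)^2t}\cos(2x+y).$$
This is a pattern depending only on the first coordinate.

Choose an octave endpoint $t_*\in[10\log(1/\epsilon),20\log(1/\epsilon)]$. Each step at a level $t\ge t_*$ moves the uniform law by at most $Cte^{-t}$ in TV. So the periodic chain has error at most $\epsilon$ at $t_*$.

Below $t_*$, Proposition 1 applies on each octave. The TV error is thus $O(h^2/\sqrt W)$ at the end of each stage and on average within each stage.

**The test function.** Let $c_t(y)$ be the harmonic mean of $Q_t(\cdot,y)$. Then $\chi_t(x,y)=\int_0^x(c_t(y)/Q_t(s,y)-1)\,\mathrm ds$ is periodic. Define
$$F_t(x)=-\cos\kappa x+\kappa\,\chi_t(x,\kappa x)\sin\kappa x .$$
Direct differentiation gives
$$qF'=\kappa\,c_t(\kappa x)\sin\kappa x+\mathcal O(\kappa^2),\qquad (qF')'=O(\kappa^2),\qquad F',\ \partial_tF=\mathcal O(\kappa).\tag{21}$$

Let $p_j$ be the law before step $j$, and let $\mathsf P_j$ be the kernel of that step. Index $q$ and $F$ in the same way. The error $\int F_j(p_j-q_j)$ changes at step $j$ by
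$$\int(\mathsf P_jF_{j+1}-F_j)(p_j-q_j)+\int F_{j+1}(q_j\mathsf P_j-q_{j+1}).\tag{22}$$
By Lemma 4, the sum of (22) over the steps below $t_*$ is at most $C\epsilon$.

**The first integral.** By (21), $\mathsf P_jF_{j+1}-F_j$ is $O(\gamma\kappa^2+\gamma^2\kappa)$ at a corrector step and $O(h\kappa)$ at a predictor step. Using the TV bounds above, these terms total
$$O\big(\kappa h^2(\kappa\sqrt W+\gamma\sqrt W+W^{-1/2})\big).\tag{23}$$

**The second integral.** Use Lemma 1. By (21) and integration by parts, $\int qF'u'=O(\kappa^2)$ whenever $u=\mathcal O(1)$. A corrector step therefore contributes $O(\gamma^2\kappa^2+\gamma^3\kappa)$. Since $\gamma\lesssim h^2/\sqrt W$, the sum of these terms is also covered by (23).

In one dimension,
$$U=\ell'B''=(\ell'B'-\tfrac14\ell''^2)'-\tfrac12\ell'\ell''^2.$$
So predictor step $k$ contributes
$$\tfrac13a_k^3\int qF'\ell'\ell''^2+O(\kappa^2h^2+\kappa h^4).$$

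For a smooth doubly periodic function, the average along $(x,\kappa x)$ differs from its average over $(x,y)$ by $O(\kappa)$. For $u=A\cos x+A'\cos(2x+y)$, the $x$-average of $u_xu_{xx}^2$ is
$$\big(2-\tfrac12\big)A^2A'\sin y=\tfrac32A^2A'\sin y.$$
Expanding $\log Q_t$ and $c_t$ in $\alpha$, and using (21), we get
$$\int qF'\ell'\ell''^2\ge\kappa\big(\tfrac34\alpha^3e^{-(2+(2+\kappa)^2)t}-C\alpha^4e^{-4t}\big)-O(\kappa^2),$$
with $C$ absolute. Since $a_k=(2^{1/n}-1)t_k$, for small enough $\alpha$ the predictor steps contribute at least $c\kappa h^2-O(\kappa^2h+\kappa h^3)$ in total.

**Conclusion.** Combining these estimates,
$$C\epsilon\ge\kappa h^2\Big(c-O\big(\kappa\sqrt W+\gamma\sqrt W+W^{-1/2}+\kappa/h+h\big)\Big).$$
By (20), the error term is $O(H^{-C_1}+h)$, and the hidden power of $H$ does not depend on $C_1$. It is below $c/2$ when $C_1$ is large and $n\ge\log^C(1/\epsilon)$.

Hence $\epsilon\gtrsim h^2/\sqrt W$, that is, $W\gtrsim h^4/\epsilon^2$. This proves Theorem 3. ∎
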